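# Aubin Continuity, Lipschitzian Localization and Quadratic Growth under the Two-Norm Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of optimal controls is measured in $L^\infty$, whereas second-order conditions are formulated in $L^2$. We show that the passage from the first norm to the second does not depend on the structure of the constraints. Consider a program with smooth data and arbitrary closed convex constraint sets, in a Banach space carrying a continuous inner product. Suppose that its canonically perturbed Karush–Kuhn–Tucker (KKT) map is Aubin continuous, with constant $M$, at an isolated KKT pair whose primal part is a local solution. Then the map has a Lipschitzian localization, and uniform quadratic growth holds in the inner product norm with the best possible constant $1/M$. Isolation can be replaced by local optimality of all nearby KKT points. When perturbations, solutions and multipliers are measured in $L^\infty$, the Lipschitz estimate holds in every $L^q$ with the same constant. For optimal control problems satisfying the strengthened Legendre condition we also prove a converse, which yields a characterization of stability for arbitrary closed convex constraint sets.

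**Mathematics Subject Classifications (2020):** 49K40, 90C31, 49J53, 47H04.

**Key words:** Aubin continuity, strong regularity, two-norm discrepancy, quadratic growth, optimal control.

## 1. Introduction

A solution map is Aubin continuous if each solution can be followed, at a linear rate, when the parameter changes. It has a Lipschitzian localization if, in addition, the solution is locally unique. Dontchev, Hager, Malanowski and Veliov [6] asked when these properties coincide. They treated an optimal control problem with finitely many pointwise control inequalities, assuming that all stationary points near the reference one are local solutions. For this problem they proved that Aubin continuity in $L^\infty$ implies both local uniqueness and coercivity in $L^2$. Their argument turns the active inequalities into equations and applies spectral theory and the Fredholm alternative. It ends with the observation that the coercivity constant in $L^2$ is at least the reciprocal of the Aubin constant in $L^\infty$.

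We show that this is a general principle. Let $X$ be any Banach space with a continuous inner product, whose norm $|\cdot|$ may be strictly weaker than that of $X$. Consider a program in $X$ with smooth data and arbitrary closed convex constraint sets. Suppose that its KKT map is Aubin continuous with constant $M$ at an isolated KKT pair, and that the primal part of this pair is a local solution. We prove that the KKT map has a Lipschitzian localization, and that every nearby KKT point $u$ satisfies

$$\operatorname{cost}(u')\ \ge\ \operatorname{cost}(u)+\frac1{2M}|u'-u|^2$$

for all feasible $u'$ in a fixed neighborhood in $X$. Thus the optimality of the perturbed stationary points becomes a conclusion. If it is assumed, as in [6], then isolation becomes a conclusion. No compactness, polyhedrality, reducibility or pointwise form of the constraints is used.

Earlier work follows three lines.

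First, the necessity of $L^2$ coercivity for stability in $L^\infty$ has been established for particular classes of problems: control constraints [6], mixed constraints [15], and parabolic equations with control bounds [16].

Second, stability under linear perturbations of the cost is known to be equivalent to uniform quadratic growth in considerable generality [1, 9, 17]. There the perturbations range over the dual space, and growth is measured in the norm of the solution space. These results do not cover perturbations and solutions in $L^\infty$ with growth in $L^2$.

Third, in finite dimensions the two stability properties coincide for variational inequalities over polyhedral sets [7] and over $C^2$-cone reducible sets [14], but not over all convex sets [14]. Drusvyatskiy, Mordukhovich and Nghia [10] conjectured that they coincide at local minimizers of prox-regular, subdifferentially continuous functions on $\mathbf R^n$. Ouyang and Milzarek [18] proved this for definable functions. We do not settle that conjecture, since we assume either isolation or nearby optimality.

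The difficulty with two norms is that a loss of convexity may be concentrated on a set of arbitrarily small measure. Its effect on the cost is then negligible in comparison with the effect of the perturbation. We detect it by splitting off the concentrated part of a direction of descent (Lemmas 2.1 and 3.2). The other main tool is a nonlinear version of the theorem of Krein [11] and Lax [12] on symmetric operators in spaces with two norms.

Section 2 contains these tools, and Section 3 the main theorem in abstract form. Section 4 applies it to KKT systems. Section 5 deals with optimal control and proves the converse.

## 2. Lipschitz Continuous Gradients

Throughout, $X$ is a real Banach space with norm $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is an inner product on $X$ whose norm satisfies $|v|\le c\|v\|$. Completeness in $|\cdot|$ is not assumed. Neighborhoods, local minima and Lipschitz continuity refer to $\|\cdot\|$ unless another norm is named. Examples are $L^\infty$ and the Hölder spaces on a bounded domain, with the inner product of $L^2$. We also use the norm

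$$\|v\|_*=\sup\{\langle v,y\rangle \mid \|y\|\le1\},$$

for which

$$\langle v,y\rangle\le\|v\|_*\|y\|,\qquad |v|^2\le\|v\|\,\|v\|_*. \tag{1}$$

A function $\Gamma:\mathcal O\to X$ on an open set $\mathcal O\subset X$ is the *gradient* of $h:\mathcal O\to\mathbf R$ if $\frac{d}{dt}h(p+tv)|_{t=0}=\langle\Gamma(p),v\rangle$ for all $p\in\mathcal O$ and $v\in X$.

**THEOREM 2.1.** *Let $\mathcal O\subset X$ be open and convex, and let $\Gamma:\mathcal O\to X$ be a gradient which is Lipschitz continuous with constant $M$. Then for all $p,p'\in\mathcal O$,*

$$\|\Gamma(p')-\Gamma(p)\|_*\le M\|p'-p\|_*,\qquad |\Gamma(p')-\Gamma(p)|\le M|p'-p|.$$

For linear $\Gamma$ the second estimate is the theorem of Krein and Lax, whose iteration we adapt. A related duality between $L^\infty$ and $L^1$ occurs for nonlinear Markov semigroups [4].

*Proof.* Let $\Gamma$ be the gradient of $h$, let $p,p+tv\in\mathcal O$ with $t>0$, and let $y\in X$. Write

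$$h(p+tv+\varepsilon y)-h(p+tv)-h(p+\varepsilon y)+h(p)$$

once as an integral in the direction $y$ and once as an integral in the direction $v$. Dividing by $\varepsilon$ and passing to the limit, we obtain

$$\langle\Gamma(p+tv)-\Gamma(p),y\rangle=\lim_{\varepsilon\downarrow0}\int_0^t\Big\langle\frac{\Gamma(p+\tau v+\varepsilon y)-\Gamma(p+\tau v)}{\varepsilon},\,v\Big\rangle\,d\tau. \tag{2}$$

By (1), the right side is at most $tM\|y\|\,\|v\|_*$. This proves the first estimate.

Fix $\kappa>M$. Call $v\neq0$ *stretched* if $|\Gamma(p+tv)-\Gamma(p)|>\kappa t|v|$ for some $p$ and $t>0$ with $p,p+tv\in\mathcal O$. For such $v,p,t$ put $y=(\Gamma(p+tv)-\Gamma(p))/t$. Then

$$|y|>\kappa|v|,\qquad \|y\|\le M\|v\|.$$

The vector $y$ is stretched too. Otherwise (2) would give $t|y|^2\le t\kappa|y||v|$, contrary to $|y|>\kappa|v|$.

Thus a stretched vector $v_0$ generates a sequence $v_k$ with

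$$\kappa^k|v_0|\le|v_k|\le c\|v_k\|\le cM^k\|v_0\|.$$

This is impossible for large $k$, so no vector is stretched. Let $\kappa\downarrow M$. □

By an *$L^\infty$ space* we mean the space of essentially bounded functions on a finite measure space, with values in a Euclidean space and with the integral inner product. The dimension of the values may differ on finitely many parts of the measure space. We write $|\cdot|_e$ for the Euclidean norm. In this case $\|\cdot\|_*$ is the $L^1$ norm.

**COROLLARY 2.1.** *If in Theorem 2.1 the set $\mathcal O$ is an open ball in an $L^\infty$ space, then $\Gamma$ is Lipschitz continuous with constant $M$ in the norm of $L^q$ for every $q\in[1,\infty]$.*

*Proof.* We use the classical truncation argument, cf. [3]. Let $1<q<\infty$, $v=p'-p$, and $v^\tau=v\min\{1,\tau/|v|_e\}$ for $\tau>0$. The values of $p+v^\tau$ lie between those of $p$ and $p'$, so $p+v^\tau\in\mathcal O$. Also, $\|\Gamma(p+v^\tau)-\Gamma(p)\|\le M\tau$. Hence

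$$\int\big(|\Gamma(p')-\Gamma(p)|_e-M\tau\big)_+\le\|\Gamma(p')-\Gamma(p+v^\tau)\|_*\le M\int(|v|_e-\tau)_+.$$

Divide by $M$ and use $s^q=\int_0^\infty q(q-1)\tau^{q-2}(s-\tau)_+\,d\tau$. □

The next lemma separates a vector into a concentrated part and a part of small amplitude, with little interaction between them. It is an elementary substitute for real interpolation between a space and its dual [13].

**LEMMA 2.1.** *Let $0\ne v\in X$, let $\rho>0$, and let $N$ be a positive integer. There exist $t\in[2^{-N}\rho,\rho/2]$ and a decomposition $v=v_1+v_2$ in $X$ such that*

$$\|v_2\|\le t,\qquad t\|v_1\|_*\le\frac2N|v|^2.$$

*Proof.* The function $f(t)=\inf\{|v-y|^2\mid\|y\|\le t\}$ is nonincreasing, with values in $[0,|v|^2]$. Hence one of the numbers $t=2^{-j}\rho$, $1\le j\le N$, satisfies

$$f(t/2)-f(t)\le|v|^2/N.$$

For $\delta\in(0,1)$ choose $v_2$ with $\|v_2\|\le t$ such that $v_1=v-v_2$ satisfies $|v_1|^2\le f(t)+\delta^2$. Comparison with $v_2+\delta(y-v_2)$, where $\|y\|\le t$, gives $2\langle v_1,y-v_2\rangle\le C\delta$ with $C=1+4c^2t^2$. Taking the supremum over $y$, we get

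$$2\langle v_1,v_2\rangle\ge2t\|v_1\|_*-C\delta.$$

Consequently, for $\|y\|\le t/2$,

$$|v-y|^2\ge|v_1|^2+2\langle v_1,v_2-y\rangle\ge f(t)+t\|v_1\|_*-C\delta.$$

Thus $t\|v_1\|_*\le|v|^2/N+C\delta$, and it suffices to take $\delta$ small. □

## 3. Aubin Continuous Optimality Maps

Products of normed spaces carry the maximum norm.

**DEFINITION 3.1.** A set-valued map $S$ is *Aubin continuous* at $(\bar y,\bar z)\in\operatorname{graph}S$ with constant $M>0$ if, for all $y,y'$ near $\bar y$ and all $z\in S(y)$ near $\bar z$, there is $z'\in S(y')$ with $\|z'-z\|\le M\|y'-y\|$. We call any such $z'$ a *lift* of $z$ to $y'$. The map has a *Lipschitzian localization* at $(\bar y,\bar z)$ if, for some neighborhood $\mathcal Z$ of $\bar z$, the map $y\mapsto S(y)\cap\mathcal Z$ is single-valued and Lipschitz continuous near $\bar y$.

Let $W$ be a normed space, $\Lambda$ a Banach space, and $J:X\times W\to\mathbf R\cup\{+\infty\}$. Consider the problems

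$$\text{minimize } J(u,w)-\langle p,u\rangle\ \text{ over } u\in X, \tag{3}$$

with parameters $(p,w)\in X\times W$. Let $S$ assign to $(p,w)$ a set of pairs $z=(u,\lambda)\in X\times\Lambda$. In applications these are stationary points together with their multipliers. Fix $\bar z=(\bar u,\bar\lambda)\in S(\bar p,\bar w)$.

**DEFINITION 3.2.** We call $S$ an *optimality map* for $J$ around $(\bar p,\bar w,\bar z)$ if its graph is locally closed there, and if there are $\ell>0$ and a neighborhood $\mathcal V$ of $\bar u$ with the following property. Every $(p,w,u,\lambda)\in\operatorname{graph}S$ near the reference point satisfies $J(u,w)<\infty$ and

$$J(u',w)\ge J(u,w)+\langle p,u'-u\rangle-\frac\ell2|u'-u|^2\quad\text{for all }u'\in\mathcal V. \tag{4}$$

This is a two-norm form of prox-regularity [19]. We verify it for KKT systems in Section 4.

**THEOREM 3.1.** *Let $S$ be an optimality map for $J$ around $(\bar p,\bar w,\bar z)$ which is Aubin continuous there with constant $M$. Assume one of the following:*

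(a) *$\bar u$ is a local solution of (3) for $(\bar p,\bar w)$, and $\bar z$ is an isolated point of $S(\bar p,\bar w)$;*

(b) *for every $(p,w,u,\lambda)\in\operatorname{graph}S$ near the reference point, $u$ is a local solution of (3).*

*Then there are an open ball $\mathcal O$ about $(\bar p,\bar w)$ and neighborhoods $\mathcal Z$ of $\bar z$ and $\mathcal V_0$ of $\bar u$ with these properties.*

(i) *For $(p,w)\in\mathcal O$ the set $S(p,w)\cap\mathcal Z$ is nonempty, and all its elements have the same first component $s(p,w)$. The function $s$ is Lipschitz continuous with constant $M$.*

(ii) *For fixed $w$, the function $s(\cdot,w)$ is Lipschitz continuous with constant $M$ in each of the norms $|\cdot|$ and $\|\cdot\|_*$.*

(iii) *For $(p,w)\in\mathcal O$, $u=s(p,w)$ and $u'\in\mathcal V_0$,*

$$J(u',w)\ge J(u,w)+\langle p,u'-u\rangle+\frac1{2M}|u'-u|^2. \tag{5}$$

In (b), the neighborhood on which $u$ is optimal may depend on the point in an arbitrary way.

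We begin with some normalizations. By translating the variables and subtracting a linear function from $J$, we move the reference point to the origin. By multiplying all the norms $\|\cdot\|$ by one constant, we arrange that $|\cdot|\le\|\cdot\|$. Dividing $J$, $p$ and the norm of $W$ by $\ell$ replaces $M$ by $\ell M$ and gives an equivalent statement, so we take $\ell=1$. A *graph point* will mean a point of $\operatorname{graph}S$ in a neighborhood of the origin where Definitions 3.1 and 3.2 apply and $u\in\mathcal V$.

To a graph point $(p,w,z)$ we attach the number

$$a=\langle p,u\rangle-J(u,w).$$

Let $(p',w,z')$ be another graph point with the same $w$, and let $\Delta$ denote a primed quantity minus the unprimed one. Applying (4) at both points gives

$$-\tfrac12|\Delta u|^2\le\Delta a-\langle\Delta p,u\rangle\le\langle\Delta p,\Delta u\rangle+\tfrac12|\Delta u|^2. \tag{6}$$

In particular, $a$ is continuous on the graph for fixed $w$, and

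$$\langle\Delta p,\Delta u\rangle\ge-|\Delta u|^2. \tag{7}$$

If $\|\Delta u\|\le M\|\Delta p\|$, then with $C_0=M+M^2/2$,

$$|\Delta a-\langle\Delta p,u\rangle|\le C_0\|\Delta p\|^2. \tag{8}$$

**LEMMA 3.1.** *Let $(p+\frac kNd,w,z_k)$, $0\le k\le N$, be graph points with $\|z_{k+1}-z_k\|\le M\|d\|/N$. Suppose that*

$$J(u_k,w)-\langle p,u_k\rangle\ge J(u_0,w)-\langle p,u_0\rangle\quad\text{for all }k.$$

*Then $\langle u_N-u_0,d\rangle\ge-C_0\|d\|^2(1+\log N)/N$.*

*Proof.* Put $b_k=a_k-a_0-\frac kN\langle d,u_0\rangle$ and $\delta=C_0\|d\|^2/N^2$. The hypothesis says that $b_k\le\frac kN\langle d,u_k-u_0\rangle$. By (8), we have $b_1\ge-\delta$ and, for $k\ge1$,

$$b_{k+1}-b_k\ge\frac1N\langle d,u_k-u_0\rangle-\delta\ge\frac{b_k}k-\delta.$$

Thus $b_{k+1}/(k+1)\ge b_k/k-\delta/(k+1)$. Summing, we obtain

$$\langle d,u_N-u_0\rangle\ge b_N\ge-N\delta(1+\log N).\qquad\square$$

**LEMMA 3.2.** *Assume (a) or (b). Then every graph point $(p,w,z)$ in some neighborhood of the origin has the following property. For each $d\neq0$ and all sufficiently small $t>0$, there is a lift $z'$ of $z$ to $(p+td,w)$ with*

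$$\langle u'-u,d\rangle\ge-\tfrac12t|d|^2. \tag{9}$$

*Proof.* Assume (b). Pass from $p$ to $p+td$ by $N$ successive lifts with equal steps. For small $t$, independently of $N$, all the points obtained lie in the neighborhood on which $u$ is optimal. Lemma 3.1, with $td$ in place of $d$, gives (9) when $N$ is large.

Now assume (a). We show that any two graph points near the origin with the same $w$ satisfy

$$\langle\Delta p,\Delta u\rangle\ge-\tfrac12|\Delta p|^2. \tag{10}$$

Then (9) holds for every lift.

*Step 1: the unperturbed problem.* Choose $\alpha>0$ so small that $0$ is the only element of $S(0,0)$ of norm at most $2\alpha$, and that $J(u,0)\ge J(0,0)$ for $\|u\|\le\alpha$. Choose a small $\rho>0$ with $6M\rho\le\alpha$, and put

$$\mathcal G=\{(q,w,z)\in\operatorname{graph}S\mid\|(q,w)\|\le2\rho,\ \|z\|\le\alpha\}.$$

A lift of a point of $\mathcal G$ to $(0,0)$ must equal $0$. Hence

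$$\|z\|\le M\|(q,w)\|\quad\text{on }\mathcal G. \tag{11}$$

It follows that lifts to parameters of norm at most $2\rho$ never leave $\mathcal G$.

Given $(q,0,z)\in\mathcal G$, pass from $(q,0)$ to $(0,0)$ by $N$ lifts with equal steps. The last point is $0$. Apply Lemma 3.1 to the reversed chain and let $N\to\infty$. This gives

$$\langle u,q\rangle\ge0\quad\text{for all }(q,0,z)\in\mathcal G. \tag{12}$$

*Step 2: an extremal problem on the graph.* Put $\kappa=3M+\frac12$ and fix an integer $N>32\kappa^2$. Fix $(p,w,z^0)\in\mathcal G$ with $\|(p,w)\|\le2^{-N}\rho$, and let $a^0$ be its value of $a$. For the points $(p+v,w,z)\in\mathcal G$ with $\|v\|\le\rho$, define

$$E=a-a^0-\langle v,u^0\rangle+\tfrac14|v|^2,\qquad n=u-u^0+\tfrac12v.$$

We claim that $E\ge0$. Adding this inequality to the one with the two points interchanged gives (10) for parameters of norm at most $2^{-N}\rho$.

Substituting $u-u^0=n-v/2$ in (7), we find $|v|\le2|n|$, and hence $|u-u^0|\le2|n|$. By (11), $\|n\|\le\kappa\rho$. Using (1) and (6), we obtain

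$$|v|^2\le4\kappa\rho\|n\|_*,\qquad E\ge-2|n|^2\ge-2\kappa\rho\|n\|_*. \tag{13}$$

In particular, $m=\inf E$ is finite.

Suppose that $m<0$. For $\delta\in(0,1)$ with $\delta^2<|m|/2$, take a point with $E<m+\delta^2$. By (13),

$$\rho\|n\|_*\ge|m|/(4\kappa).$$

For $\|v'\|\le\rho$, lift this point to $(p+v+\delta(v'-v),w)$. By (8),

$$m\le E+\delta\langle n,v'-v\rangle+(4C_0+1)\rho^2\delta^2.$$

Taking the infimum over $v'$, we get

$$\langle n,v\rangle\le-\rho\|n\|_*+\big(1+(4C_0+1)\rho^2\big)\delta.$$

For small $\delta$ we therefore have a point with

$$\langle n,v\rangle\le-\tfrac34\rho\|n\|_*<0. \tag{14}$$

*Step 3: return to the unperturbed problem.* Split $v=v_1+v_2$ by Lemma 2.1, and let $t$ be the number given there. Then $\|(p,w)\|\le t\le\rho/2$. Let $\hat z$ be a lift of $z$ from $(p+v,w)$ to $(v_1,0)$. We have $(v_1,0,\hat z)\in\mathcal G$ and

$$\|\hat u-u\|\le2Mt,\qquad\|u^0\|\le Mt.$$

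Write $\hat u=n+(\hat u-u+u^0)-\frac12v$ and pair each term with $v_1$. By (1) and (14),

$$\begin{aligned}
\langle n,v_1\rangle&\le\langle n,v\rangle+t\|n\|_*\le-\tfrac14\rho\|n\|_*,\\
\langle\hat u-u+u^0,v_1\rangle&\le3Mt\|v_1\|_*,\\
-\tfrac12\langle v,v_1\rangle&\le-\tfrac12\langle v_2,v_1\rangle\le\tfrac12t\|v_1\|_*.
\end{aligned}$$

Lemma 2.1 and (13) now give

$$\langle\hat u,v_1\rangle\le-\tfrac14\rho\|n\|_*+\kappa t\|v_1\|_*\le\Big(-\frac14+\frac{8\kappa^2}N\Big)\rho\|n\|_*<0.$$

This contradicts (12) and proves the claim. □

The next lemma makes the constant in (4) arbitrarily small. In a Hilbert space one would solve a proximal equation for this purpose. Here we have no estimate in $X$ for its solution, so we solve it approximately. The residual decays exponentially in $|\cdot|$ and grows at most exponentially in $\|\cdot\|$, and we stop after a fixed time.

**LEMMA 3.3.** *Assume (a) or (b), and let $\varepsilon>0$. Then*

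$$J(u',w)\ge J(u,w)+\langle p,u'-u\rangle-\varepsilon|u'-u|^2 \tag{15}$$

*for all graph points $(p,w,z)$ and all $u'\in X$ sufficiently close to the origin.*

*Proof.* Choose $T>0$ with $\frac32e^{-T/4}\le\varepsilon$. Denote the given graph point by $(p,w,z^0)$, and let $D=\|u'-u^0\|$. We may assume $D>0$. For a graph point $(p+v,w,z)$ put

$$\zeta=\tfrac23v+u-u',\qquad\Phi=a-\langle p+v,u'\rangle+\tfrac13|v|^2.$$

At the given point these quantities are

$$\zeta^0=u^0-u',\qquad\Phi^0=-J(u^0,w)-\langle p,u'-u^0\rangle.$$

Since $\frac12|u'-u|^2=\frac12|\frac23v-\zeta|^2\le\frac13|v|^2+\frac32|\zeta|^2$, inequality (4) yields

$$J(u',w)\ge-\Phi-\tfrac32|\zeta|^2.$$

It is therefore enough to find a graph point that satisfies

$$\Phi\le\Phi^0,\qquad|\zeta|^2\le e^{-\tau/4}|\zeta^0|^2 \tag{16}$$

with $\tau=T$.

We use an ordering argument in the manner of [2]. Put $\mu=M+1$ and $\theta(\tau)=D(e^{\mu\tau}-1)/\mu$. Write $(\tau,v,z)\preceq(\tilde\tau,\tilde v,\tilde z)$ if

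$$\tau\le\tilde\tau,\qquad\|\tilde v-v\|\le\theta(\tilde\tau)-\theta(\tau),\qquad\|\tilde z-z\|\le M\big(\theta(\tilde\tau)-\theta(\tau)\big).$$

Let $\mathcal A$ consist of the triples $(\tau,v,z)\succeq(0,0,z^0)$ with $\tau\le T$ and $z\in S(p+v,w)$ that satisfy (16). Since $\theta(T)$ is a fixed multiple of $D$, all the corresponding points lie where Lemma 3.2 applies and the graph is closed, provided that $(p,w,z^0)$ and $u'$ are near the origin. The set $\mathcal A$ is nonempty and closed. A totally ordered subset is Cauchy as $\tau$ increases, so it has an upper bound in $\mathcal A$. By Zorn's lemma there is a maximal element $(\tau,v,z)$.

Suppose that $\tau<T$. If $\zeta=0$, we can increase $\tau$ without changing $v$ or $z$, contrary to maximality. If $\zeta\neq0$, apply Lemma 3.2 with $d=-\zeta$, and mark the resulting quantities with a tilde. By (9) and (8),

$$\begin{aligned}
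|\tilde\zeta|^2&=|\zeta|^2-\tfrac43t|\zeta|^2+2\langle\zeta,\tilde u-u\rangle+O(t^2)\le\big(1-\tfrac t3\big)|\zeta|^2+O(t^2),\\
\tilde\Phi&=\Phi-t|\zeta|^2+O(t^2).
\end{aligned}$$

For small $t$, the new point thus satisfies (16) with $\tau+t$ in place of $\tau$. Moreover, $\|\zeta\|\le D+\mu\theta(\tau)=\theta'(\tau)$, so that $t\|\zeta\|\le\theta(\tau+t)-\theta(\tau)$. Hence $(\tau+t,v-t\zeta,\tilde z)$ is a larger element of $\mathcal A$. This contradiction shows that $\tau=T$. □

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $\varepsilon=1/(8M)$. Adding two instances of (15), we see that graph points near the origin with the same $w$ satisfy

$$\langle\Delta p,\Delta u\rangle\ge-\frac1{4M}|\Delta u|^2. \tag{17}$$

Let $(p,w,z^1)$ and $(p,w,z^2)$ be graph points sufficiently close to the origin, and put $D=\|u^2-u^1\|$. Starting with $q_0=p$ and $z_0=z^1$, define

$$q_{k+1}=p+\frac{u^2-u_k}{3M},$$

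and let $z_{k+1}$ be a lift of $z_k$ to $(q_{k+1},w)$. By induction, $\|z_{k+1}-z_k\|\le3^{-k-1}D$. The sequence therefore stays near the origin and converges to a graph point $(q,w,z)$ with

$$\|z-z^1\|\le D/2,\qquad q-p=\frac{u^2-u}{3M}.$$

Inequality (17), applied to this point and $(p,w,z^2)$, forces $u=u^2$. Thus $D\le D/2$, and $u^1=u^2$.

Take a ball $\mathcal Z$ of radius $\alpha$ and a ball $\mathcal O$ of radius $\beta\le\alpha/(3M)$ on which this uniqueness holds. A lift of the origin to a parameter in $\mathcal O$ lies in $\mathcal Z$, and so does any lift of that point to a second parameter in $\mathcal O$. This proves (i).

Fix $w$ and omit it from the notation. By (8), $s$ is the gradient of $h(p)=\langle p,s(p)\rangle-J(s(p))$. Theorem 2.1 gives (ii), and consequently

$$h(q)\le h(p)+\langle s(p),q-p\rangle+\frac M2|q-p|^2.$$

For $p$ and $u'$ near the origin put $d=u'-s(p)$ and $q=p+d/M$. By (ii), $|u'-s(q)|\le2|d|$. Applying (15) at the parameter $q$, we obtain

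$$\begin{aligned}
J(u')&\ge\langle q,u'\rangle-h(q)-4\varepsilon|d|^2\\
&\ge J(s(p))+\langle p,d\rangle+\Big(\frac1{2M}-4\varepsilon\Big)|d|^2.
\end{aligned} \tag{18}$$

Since $\varepsilon=1/(8M)$, this shows that (15) holds with $\varepsilon=0$ on smaller neighborhoods, uniformly in $w$. Repeating (18) with $\varepsilon=0$ and shrinking the neighborhoods once more gives (5). □

*Remark 3.1.* The constant in (5) cannot be increased. For $J(u)=|u|^2/(2M)$ the solution is $s(p)=Mp$, and (5) is an equality.

## 4. Mathematical Programming

Let $Y$ be a Banach space, and let the multiplier space $\Lambda$ be a Banach space continuously embedded in $Y^*$. We write $\lambda\cdot y$ for the pairing. Consider the problem

$$\text{minimize }\varphi(u)+\psi(u)-\langle p,u\rangle\quad\text{subject to}\quad g(u)+r\in C, \tag{19}$$

with canonical perturbations $(p,r)\in X\times Y$. Here $\psi:X\to\mathbf R\cup\{+\infty\}$ is any proper lower semicontinuous convex function, and $C\subset Y$ is any closed convex set.

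Put $L(u,\lambda)=\varphi(u)+\lambda\cdot g(u)$. Our smoothness assumption is that, near a reference pair $(\bar u,\bar\lambda)$, the function $g$ is Lipschitz continuous and $L(\cdot,\lambda)$ has a gradient $\nabla L(u,\lambda)\in X$ which is Lipschitz continuous in $(u,\lambda)$. No estimate in the norm $|\cdot|$ is assumed.

Let $S_{\rm KKT}(p,r)$ be the set of pairs $(u,\lambda)$ such that

$$p-\nabla L(u,\lambda)\in\partial\psi(u),\qquad\lambda\in N_C(g(u)+r). \tag{20}$$

Subgradients are taken in $X$, by means of the inner product, and normals are taken in $\Lambda$. Assume that $(\bar u,\bar\lambda)\in S_{\rm KKT}(\bar p,\bar r)$.

**THEOREM 4.1.** *Let $\bar u$ be a local solution of (19) for $(\bar p,\bar r)$. The following properties at the reference point are equivalent:*

(i) *$S_{\rm KKT}$ is Aubin continuous, and $(\bar u,\bar\lambda)$ is isolated in $S_{\rm KKT}(\bar p,\bar r)$;*

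(ii) *$S_{\rm KKT}$ is Aubin continuous, and $u$ is a local solution of (19) for all nearby $(p,r,u,\lambda)\in\operatorname{graph}S_{\rm KKT}$;*

(iii) *$S_{\rm KKT}$ has a Lipschitzian localization.*

*If they hold and $M$ is a constant of Aubin continuity, then the following condition holds with $\gamma=1/M$.*

(G) *There are $\gamma>0$ and a neighborhood $\mathcal V$ of $\bar u$ such that, for all $(p,r,u,\lambda)\in\operatorname{graph}S_{\rm KKT}$ near the reference point and all $u'\in\mathcal V$ with $g(u')+r\in C$,*

$$(\varphi+\psi)(u')\ge(\varphi+\psi)(u)+\langle p,u'-u\rangle+\frac\gamma2|u'-u|^2.$$

*Proof.* Let $J(u,r)$ equal $\varphi(u)+\psi(u)$ if $g(u)+r\in C$, and $+\infty$ otherwise. The graph of $S_{\rm KKT}$ is locally closed, because the graphs of $\partial\psi$ and $N_C$ are closed. If (20) holds and $u'$ is feasible, then $\lambda\cdot(g(u')-g(u))\le0$. Together with the subgradient inequality for $\psi$, this gives

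$$J(u',r)-J(u,r)-\langle p,u'-u\rangle\ge L(u',\lambda)-L(u,\lambda)-\langle\nabla L(u,\lambda),u'-u\rangle. \tag{21}$$

By Theorem 2.1, $\nabla L(\cdot,\lambda)$ is Lipschitz continuous in $|\cdot|$ on a ball about $\bar u$, uniformly for $\lambda$ near $\bar\lambda$. Hence (21) implies (4), and $S_{\rm KKT}$ is an optimality map for $J$.

Under (i) or (ii), Theorem 3.1 shows that the component $u$ is locally unique and that (G) holds with $\gamma=1/M$. In particular, (i) implies (ii). Clearly (iii) implies (i). To obtain (iii) from (ii), it remains to prove that the multiplier is locally unique.

To a point of the graph attach the value $V=\varphi(u)+\psi(u)-\langle p,u\rangle$. Consider two points near the reference point, at distance $\delta$ from each other. Put $y=g(u)+r$ and $\xi=p-\nabla L(u,\lambda)$. From (20),

$$\lambda\cdot\Delta y\le0\le\lambda'\cdot\Delta y,\qquad\langle\xi,\Delta u\rangle\le\Delta\psi\le\langle\xi',\Delta u\rangle.$$

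Therefore $\lambda\cdot\Delta y=O(\delta^2)$ and $\Delta\psi=\langle\xi,\Delta u\rangle+O(\delta^2)$. Also,

$$\Delta\varphi=\langle\nabla L(u,\lambda),\Delta u\rangle-\lambda\cdot(\Delta y-\Delta r)+O(\delta^2).$$

Combining these relations, we get

$$\Delta V=-\langle\Delta p,u\rangle+\lambda\cdot\Delta r+O(\delta^2). \tag{22}$$

Now let $(u,\lambda^1)$ and $(u,\lambda^2)$ be nearby KKT pairs for the same $(p,r)$. For $\eta\in Y$ and small $t$, lift both to $(p,r+t\eta)$. The two lifts have the same first component, and hence the same value $V$. By (22), $t(\lambda^1-\lambda^2)\cdot\eta=O(t^2)$. Thus $\lambda^1=\lambda^2$. Aubin continuity and local uniqueness give (iii). □

The derivation of (22) does not use optimality, so the next result applies to arbitrary KKT points.

**COROLLARY 4.1.** *Let $X$ and $Y=\Lambda$ be $L^\infty$ spaces with the integral pairing. Suppose that $S_{\rm KKT}$ has a Lipschitzian localization with constant $M$. Then, on a ball in $L^\infty$ about $(\bar p,\bar r)$, the localization satisfies*

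$$\|\Delta u\|_{L^q}^q+\|\Delta\lambda\|_{L^q}^q\le M^q\big(\|\Delta p\|_{L^q}^q+\|\Delta r\|_{L^q}^q\big)\quad\text{for every }1\le q<\infty.$$

*Proof.* By (22), the function $(p,r)\mapsto(-u,\lambda)$ is the gradient of $V$ on a ball in the $L^\infty$ space $X\times Y$. Apply Corollary 2.1. □

*Remark 4.1.* Condition (G) alone does not imply stability in $X$, even if $g$ is absent. Let $X$ be $L^\infty$ on the unit circle, with values in $\mathbf C=\mathbf R^2$. Take $\varphi(u)=|u|^2/2$, and let $\psi$ be the indicator of the boundary values of bounded holomorphic functions. Then (G) holds at the origin. However, a solution for the parameter $p$ must be the Riesz projection of $p$, which is unbounded for some arbitrarily small bounded $p$. Theorem 5.1 shows that, in optimal control under the strengthened Legendre condition, instability of a projection is the only obstruction.

## 5. Optimal Control

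Consider the problem

$$\begin{aligned}
&\text{minimize }\int_0^1\big[f_0(x(t),u(t))-p(t)^{\mathsf T}u(t)\big]\,dt\\
&\text{subject to}\quad\dot x=f(x,u),\quad x(0)=x_0,\\
&\phantom{\text{subject to}}\quad u\in\mathcal U,\qquad\big(g_1(x(\cdot),u(\cdot)),\,g_2(x(1))\big)+r\in C.
\end{aligned} \tag{23}$$

The functions $f_0,f,g_1,g_2$ are twice continuously differentiable. We take

$$X=L^\infty(0,1;\mathbf R^m),\qquad Y=\Lambda=L^\infty(0,1;\mathbf R^k)\times\mathbf R^j,$$

so that $|\cdot|$ is the $L^2$ norm. The sets $\mathcal U\subset X$ and $C\subset Y$ are arbitrary nonempty closed convex sets.

Since these sets need not be defined pointwise, (23) includes conic, mixed, endpoint and integral constraints. It also includes a state constraint $b(x(t))\le0$ with $b\in C^3$. One takes $g_1=b'(x)f(x,u)$ and requires that $b(x_0)+\int_0^t g_1\,d\tau\le0$ for all $t$. The multiplier then corresponds to a primitive of the usual measure, cf. [5].

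Fix a reference control $\bar u$ whose trajectory exists on $[0,1]$. Near $\bar u$, elimination of the state puts (23) in the form (19), with $\psi$ the indicator of $\mathcal U$. For $\lambda=(\nu,\mu)$, introduce

$$\mathcal H=f_0+\nu^{\mathsf T}g_1+\pi^{\mathsf T}f,\qquad-\dot\pi=\nabla_x\mathcal H,\qquad\pi(1)=g_2'(x(1))^{\mathsf T}\mu.$$

Then $\nabla L(u,\lambda)=\nabla_u\mathcal H$. This function and $g$ are continuously Fréchet differentiable in the $L^\infty$ norms, so Section 4 applies.

At a reference KKT pair $(\bar u,\bar\lambda)$, the derivative of $\nabla L$ with respect to $u$ has the form $R+K$. Here $R$ is multiplication by $R(t)=\nabla^2_{uu}\mathcal H(t)$, and

$$Kv=\nabla^2_{ux}\mathcal H\,\delta x+(\nabla_uf)^{\mathsf T}\delta\pi,$$

where $\delta x,\delta\pi$ solve the state and adjoint equations linearized in the direction $v$. The operator $K$ is symmetric, because $R+K$ and $R$ are. By Gronwall's inequality, there is $c_K$ with

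$$\|Kv\|\le c_K|v|\le c_K\|v\|. \tag{24}$$

When $R(t)$ is uniformly positive definite, the following auxiliary problem is a weighted $L^2$ projection onto the linearized feasible set:

$$\begin{aligned}
&\text{minimize }\tfrac12\langle R(u-\bar u),u-\bar u\rangle+\langle\nabla\varphi(\bar u)-p,u\rangle\\
&\text{subject to}\quad u\in\mathcal U,\qquad g(\bar u)+g'(\bar u)(u-\bar u)+r\in C.
\end{aligned} \tag{25}$$

The next condition takes the place of the surjectivity condition of [6].

(P) *The KKT map of (25) has a Lipschitzian localization at $(\bar p,\bar r,\bar u,\bar\lambda)$.*

**THEOREM 5.1.** *Let $\bar u$ be a local solution of (23) in $L^\infty$ for $(\bar p,\bar r)$, and let $(\bar u,\bar\lambda)$ satisfy (20). Then properties (i)–(iii) of Theorem 4.1 are equivalent. They imply the estimates of Corollary 4.1 and condition (G) in $L^2$ with $\gamma=1/M$, where $M$ is a constant of Aubin continuity in $L^\infty$.*

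*If, in addition, $R(t)\ge\alpha I$ almost everywhere for some $\alpha>0$, then they are also equivalent to*

(iv) *both (P) and (G) hold.*

The proof uses two standard invariance results for a map $F$ with closed graph between Banach spaces. First, suppose that $F^{-1}$ has a Lipschitzian localization with constant $M_1$, and that $B$ vanishes at the reference point and has Lipschitz constant less than $1/M_1$. Then $(F+B)^{-1}$ has a Lipschitzian localization [6, Theorem 3.1], [8, Section 5F]. Second, this property is unaffected when a continuously differentiable summand of $F$ is replaced by its linearization [6, Corollary 3.1].

*Proof of Theorem 5.1.* Only the last assertion remains. We assume (G) and prove that (iii) is equivalent to (P).

For $t\in[0,1]$, let $S_t$ be the KKT map obtained by replacing $\varphi$ with

$$\varphi(u)-\frac{1-t}2\langle K(u-\bar u),u-\bar u\rangle.$$

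Then $S_1=S_{\rm KKT}$, and the linearization of the system defining $S_0$ is the KKT system of (25). It therefore suffices to show that if one $S_t$ has a Lipschitzian localization, then all of them do. We identify their graphs by associating with $(p,r,z)\in\operatorname{graph}S_1$ the point

$$(p_t,r,z)\in\operatorname{graph}S_t,\qquad p_t=p-(1-t)K(u-\bar u).$$

For $(u,\lambda)$ near the reference pair, the function $u\mapsto\nabla L(u,\lambda)-(R+K)u$ is a gradient with Lipschitz constant at most $\alpha/2$ in $L^\infty$. By Theorem 2.1, the same holds in $L^2$. Hence the Lagrangian for $t=0$ is strongly convex in the $L^2$ norm, with constant $\alpha/2$, on an $L^\infty$ ball about $\bar u$. By (21), condition (G) holds for $S_0$.

Adding the growth inequalities at two points, we find $\gamma_0>0$ such that

$$\langle\Delta p_t,\Delta u\rangle\ge\gamma_0|\Delta u|^2 \tag{26}$$

for $t=0,1$ and all pairs of nearby graph points with the same $r$. Since $p_t$ is affine in $t$, (26) holds for every $t\in[0,1]$.

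Suppose that $S_{t_0}$ has a Lipschitzian localization with constant $M_0$. For nearby graph points with the same $r$, (24) and (26) give

$$\|\Delta z\|\le M_0\|\Delta p_{t_0}\|\le M_0\big(\|\Delta p_t\|+c_K|\Delta u|\big)\le M_0(1+c_K/\gamma_0)\|\Delta p_t\|. \tag{27}$$

For two points with different values $r,r'$, use the localization of $S_{t_0}$ to insert a third point, with $r''=r$ and $p''_{t_0}=p'_{t_0}$. It satisfies

$$\|z''-z'\|\le M_0\|\Delta r\|,\qquad\|p''_t-p'_t\|\le c_KM_0\|\Delta r\|.$$

Applying (27) to the first and third points, we conclude that

$$\|\Delta z\|\le M_1\|(\Delta p_t,\Delta r)\|$$

for all nearby graph points, with $M_1$ independent of $t$.

Thus, whenever $S_t$ has a Lipschitzian localization, it has one with constant $M_1$. By the first invariance result, $S_{t'}$ then has a Lipschitzian localization whenever $M_1c_K|t'-t|<1$. Starting from $t_0$, we reach every point of $[0,1]$ in finitely many steps. □

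*Remark 5.1.* Suppose that $g$ is absent and that $\mathcal U$ is given by $u(t)\in U(t)$, where $U$ is measurable with closed convex values. If $R(t)\ge\alpha I$, then (25) is solved by pointwise projection in the metric $R(t)$. This projection is Lipschitz continuous uniformly in $t$, so (P) holds automatically. For arbitrary convex control sets of this kind, each of the stability properties (i)–(iii) in $L^\infty$ is therefore equivalent to uniform quadratic growth in $L^2$.
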